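# Undecidability of Comparing Weighted Branching Simulation Distances with Four Parameters and Unrestricted Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foshammer, Larsen and Mariegaard compute the branching simulation distance from a weighted Kripke structure to a parametric one as a finite expression in the parameters, provided that every cycle of the parametric system carries a positive constant weight. Two such distances can then be compared algorithmically. We prove that without this proviso it is undecidable whether two parametric distances are equal. This holds for four parameters and a simulated system with a single transition. In the same setting it is undecidable whether two states simulate that transition exactly under the same valuations, and whether the iteration that defines the distance has reached its fixed point. Hence the computability theorem cannot be extended to all systems using any language of expressions with decidable equality. The proof encodes an arbitrary Diophantine equation by a hyperplane in dimension four that must meet certain semilinear sets and avoid another. With one parameter, distances can be compared for arbitrary cycles.

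## 1 Introduction

Behavioral distances measure how far an implementation is from meeting a quantitative specification. For weighted Kripke structures, weighted branching simulation [5] lets one transition be answered by a sequence of transitions, and its distance is the relative error in weight that has to be tolerated. A symmetric counterpart is studied in [9].

When some weights are parameters, the distance is a function of the parameter valuation. Foshammer, Larsen and Mariegaard [6] represent this function by a finite expression built from linear terms, absolute values, minima and maxima. They assume that the parametric system is *strongly cost non-Zeno*, which means that each cycle contains a positive constant weight. From their expressions, linear arithmetic decides whether one design is at least as good as another under all valuations.

The closest undecidability results concern parametric timed automata. Bruyère and Raskin [3] use cycles as divisibility tests to show that parametric TCTL is undecidable with one parametric clock. Their formulae quantify freely over the parameters. Comparing two distances involves just one block of such quantifiers, and the existential theory of addition and divisibility is decidable [2, 10], so that method does not apply. André, Arcile and Lefaucheux [1] ask for a valuation under which two sets of execution times of a one-clock automaton coincide. They prove undecidability for sufficiently many integer parameters and decidability for one. Tan and Wang [15] prove reachability undecidable with two clocks and two parameters, using clock guards to read remainders. A weighted Kripke structure has no guards, and we will observe only how close the total weight of a sequence is to one fixed constant.

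In this paper we ask whether the non-Zeno assumption of [6] can be removed. Consider

$$s\to_3 s' \qquad\text{and}\qquad t\to_2 t_1,\quad t_1\to_p t_1,\quad t_1\to_0 f,\quad t_1\to_3 f,$$

where $s,t,t_1$ share one label and $s',f$ share another. Here $t$ simulates $s$ exactly when $p\in\{1,\frac12,\frac13,\dots\}$, so the expressions of [6] no longer suffice. One might hope to repair this by adding rounding or divisibility to their syntax. We show that no extension with decidable equality suffices: with four parameters, equality of two distances from this same state $s$ is undecidable. With one parameter it is decidable.

Three classical ideas enter the proof. Multiplication is recovered from the map $h\mapsto h(h+1)$, as in the work of Robinson [14]. Many unknowns are stored in a few numbers by Chinese remaindering, as in Gödel's coding [8], which is also used in [15]. Equations are expressed by incidences of points and lines, in the spirit of von Staudt and Mnëv [12, 13]. We combine these with a parity argument that forces lattice points to be collinear. This argument uses only convex combinations, so it treats approximate and exact matching at once.

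Section 2 recalls the definitions. Section 3 proves undecidability for a problem about hyperplanes and semilinear sets. Section 4 transfers the result to parametric distances and treats one parameter. Section 5 concludes.

## 2 Preliminaries

We follow the notation of [6], and $\mathbb N$ includes $0$.

**Definition 1 (Weighted and Parametric Kripke Structures).** A *weighted Kripke structure* (WKS) consists of a finite set $S$ of states, a map $\mathcal L$ from states to sets of atomic propositions, and finitely many transitions $s\to_w s'$ with $w\in\mathbb Q_{\ge0}$. In a *parametric* WKS (PWKS), a weight may also be an element of a finite set $\mathcal P$ of parameters. A *valuation* $v:\mathcal P\to\mathbb Q_{\geq 0}$, extended to constants by the identity, turns a PWKS into a WKS. We write $t[v]$ for the state $t$ of that WKS.

Throughout, the simulated system is a WKS with state set $S$ and positive weights. The simulating system is a PWKS with state set $S_{\mathcal P}$.

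**Definition 2 (Weighted Branching $\varepsilon$-Simulation [5]).** Let $\varepsilon\ge0$. We write $s\le_\varepsilon t[v]$ if $(s,t)$ belongs to a relation $R\subseteq S\times S_{\mathcal P}$ with the following property. Whenever $(r,t_0)\in R$, the two labels agree, and every transition $r\to_w r'$ has a matching sequence $t_0\to_{u_1}\cdots\to_{u_n}t_n$ such that

$$\sum_{i=1}^n v(u_i)\in[w(1-\varepsilon),w(1+\varepsilon)],\qquad (r',t_n)\in R,\qquad (r,t_i)\in R\ \text{ for }0<i<n.$$

**Definition 3 (Parametric Distance [6]).** Let $d$ assign to each pair in $S\times S_{\mathcal P}$ a function from valuations to $[0,\infty]$. Put $\mathcal F(d)(s,t)(v)=\infty$ if $\mathcal L(s)\ne\mathcal L(t)$. Otherwise put

$$\mathcal F(d)(s,t)(v)=\max_{s\to_w s'}\ \min_{t\to_{u_1}t_1\cdots\to_{u_n}t_n}\max\left\{\Big|\frac{\sum_i v(u_i)}{w}-1\Big|,\ d(s',t_n)(v),\ \max_{0<i<n}d(s,t_i)(v)\right\},$$

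where $\max\emptyset=0$. The *distance* $d_{\min}$ is the least fixed point of $\mathcal F$. Its iterates are $d^0=0$ and $d^{j+1}=\mathcal F(d^j)$.

For a given $v$ the distance is computable, and $d_{\min}(s,t)(v)\le\varepsilon$ holds iff $s\le_\varepsilon t[v]$ [6, Theorems 2 and 3]. The set of valuations giving exact simulation is therefore

$$V(s,t)=\{v\mid s\le_0t[v]\}=\{v\mid d_{\min}(s,t)(v)=0\}.$$

A subset of $\mathbb N^4$ is *semilinear* if it is a finite union of *linear* sets $\beta+\mathbb N\pi_1+\dots+\mathbb N\pi_r$ with $\beta,\pi_i\in\mathbb N^4$. A *Diophantine equation* is a polynomial equation with integer coefficients, to be solved in positive integers. We use three standard results.

- Solvability of Diophantine equations is r.e.-complete [11].
- Every subset of $\mathbb N^4$ definable in Presburger arithmetic is effectively semilinear [7].
- The first-order theory of $(\mathbb R,+,<,1,\mathbb Z)$ is decidable [16].

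## 3 Hyperplanes Meeting and Avoiding Semilinear Sets

If a sequence uses the four parameters with multiplicities $\nu\in\mathbb N^4$, then its parametric weight is the scalar product $v\cdot\nu$. The sequences with parametric weight $1$ thus correspond to lattice points on a hyperplane. In this section we make that hyperplane encode a solution of a Diophantine equation.

We first bring the equation into a convenient form.

**Definition 4 (Reciprocal System).** A *reciprocal system* is a finite set of equations over positive integer unknowns, of the forms

$$\text{(U) } h_i=1,\qquad \text{(C) } h_i=h_j,\qquad \text{(S) } h_i+h_j=h_l,\qquad \text{(R) } \frac1{h_i}+\frac1{h_j}=\frac1{h_l}.$$

Each equation (S) also names a *spare* unknown $h_{i'}$. The unknowns are divided into originals and copies, subject to the following rules.

- There is exactly one equation (C) for each copy, equating it to an original. There are no other equations (C).
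- All positions in the equations (S) and (R), including the spares, are filled by pairwise distinct copies.
- In (S), the unknowns $h_i$ and $h_{i'}$ are copies of the same original.

A solution is *proper* if $h_i\neq h_j$ in every equation (S).

**Lemma 1.** *From a Diophantine equation $D$ one can compute a reciprocal system, with at least one equation (S), that has no solution if $D$ has none and has a proper solution otherwise.*

*Proof.* Write $D$ as $P+1=P'+1$, where $P$ and $P'$ have natural coefficients. Naming the subterms gives equations $u=1$, $a+b=c$ and $ab=c$ over positive integers. We add an equation $u+u=u'$ with $u'$ fresh, so that a sum occurs.

The equations $a+u=a'$ and $1/a'+1/a''=1/a$ say that $a''=Q(a)$, where $Q(a)=a(a+1)$. A product $ab=c$ can therefore be replaced by

$$Q(a+b)=Q(a)+Q(b)+c+c.$$

Next replace each sum $a+b=c$ by

$$w+a=w',\qquad w'+b=w'',\qquad w+c=w''$$

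with fresh $w,w',w''$. This preserves solvability, and a large $w$ makes the two summands different in all three equations. Finally introduce the copies. ∎

Fix such a system. We create a *register* $i$ for each unknown $h_i$ and a register $E$ for each equation $E$ of form (S). Points of $\mathbb N^4$ are written $\nu=(n,m)$ with $n=(n_0,n_1,n_2)$.

Register $j$ will have an integer linear form $e_j(n)$, and it sees $\nu$ as the point $(e_j(n),m)$ of a plane. It is meant to store a line in that plane. For an unknown $h_i$, this is the line $m=2h_ie_i$. Registers are compared by tests.

**Definition 5 (Tests).** Each *test* $\alpha$ has a set $J_\alpha$ of registers, called its *scope*, and a condition on $(n,m)$. The tests are listed below, with $e_j$ standing for $e_j(n)$. The forms $e_j$ and the positive integer $\Delta$ are chosen after the table.

| Created for | Scope | Condition |
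|---|---|---|
| each unknown $h_i$ | $\{i\}$ | $m=0$ |
| | $\{i\}$ | $m=0$ (a second, separate test) |
| | $\{i\}$ | $e_i=\Delta$ and $2\Delta$ divides $m$ |
| each equation (U) | $\{i\}$ | $e_i=\Delta,\ m=2\Delta$ |
| each equation (C) | $\{i,j\}$ | $e_i=e_j=\Delta$ |
| each equation (R) | $\{i,j,l\}$ | $m>0$ |
| each equation $E$ of form (S) | $\{E,i\}$ | $e_E=0,\ e_i=2\Delta$ |
| | $\{E,i'\}$ | $e_E=0,\ e_{i'}=2\Delta$ |
| | $\{E,l\}$ | $e_E=\Delta,\ e_l=\Delta$ |
| | $\{E,j\}$ | $e_E=2\Delta,\ e_j=2\Delta$ |

Number the tests $1,\dots,k$. By Definition 4, two different tests share at most one register, and the scopes of size three are pairwise disjoint. This lets us draw registers as lines and tests as points.

**Lemma 2.** *One can compute pairwise linearly independent linear forms $e_j:\mathbb Z^3\to\mathbb Z$ and vectors $P_\alpha=(1,a_\alpha,b_\alpha)$ of positive integers such that:*

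1. *$e_j(P_\alpha)=0$ iff $j\in J_\alpha$;*
2. *$e_l=e_i+e_j$ for every equation (R);*
3. *the numbers $a_\alpha$ are pairwise distinct.*

*Proof.* Partition the registers into blocks, namely the scopes of size three and the remaining singletons. Process the blocks in turn. For each block, choose a point of $\mathbb Q^2$ on no earlier line, and draw through it one rational line per register of the block. Use distinct directions, and avoid the directions and the intersection points of the earlier lines. This excludes only finitely many directions.

Any two of the resulting lines meet. More than two meet in a point only if they are exactly the lines of a block. So each test with $|J_\alpha|\ge2$ has a point lying on precisely the lines of $J_\alpha$. For each remaining test, choose a new rational point on its line and on no other line. These $k$ points are distinct. After a rational affine change of coordinates they are pairs $(a_\alpha,b_\alpha)$ of positive integers with distinct first entries.

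Let $e_j(1,a,b)=0$ be a rational equation of line $j$. The forms of three distinct concurrent lines satisfy a linear relation with non-zero coefficients. Rescaling within each block therefore gives item 2. Finally, multiply all forms by a common denominator. ∎

For each pair of distinct registers $i,j$, choose a non-zero $2\times2$ minor of the coefficient matrix of $(e_i,e_j)$. Let $\Delta$ be a positive common multiple of these minors. By Cramer's rule,

$$\{(e_i(n),e_j(n))\mid n\in\mathbb Z^3\}\supseteq\Delta\mathbb Z^2\qquad(i\ne j).\tag{1}$$

**Definition 6 (Required and Forbidden Sets).** The *cone* of register $j$ is

$$C_j=\{(n,m)\in\mathbb R_{\ge0}^4\mid 0\le e_j(n)\le m\}.$$

The set $A_\alpha$ consists of the points $(n,m)\in\mathbb N^4$ that lie in $C_j$ for every $j\in J_\alpha$, satisfy the condition of test $\alpha$, and satisfy

$$2\,|n_1-a_\alpha n_0|<n_0.\tag{2}$$

The set $B_0$ consists of the points of $\mathbb N^4\cap\bigcup_jC_j$ for which $n_0$ or $m$ is odd. Finally,

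$$B=B_0\cup\tfrac12B_0\cup\tfrac13B_0\cup\tfrac14B_0.$$

Inequality (2) says that $n_0>0$ and that $a_\alpha$ is the unique integer nearest to $n_1/n_0$. The sets $A_\alpha$ are therefore pairwise disjoint.

We now show that avoiding $B$ forces the registers to store lines.

**Lemma 3.** *Let $\nu_\alpha=(n_\alpha,m_\alpha)\in A_\alpha$ for $\alpha=1,\dots,k$, and suppose that the convex hull of these points misses $B$. Let $j$ be a register, and consider the points*

$$(e_j(n_\alpha),m_\alpha)\qquad\text{for the tests }\alpha\text{ with }j\in J_\alpha.$$

*If two different tests give the same point, then all these points are collinear.*

*Proof.* Let $W\subseteq\mathbb R^5$ be the span of the vectors $(\nu_\alpha,1)$ with $j\in J_\alpha$. We claim that $\dim W\le3$.

Otherwise, choose four linearly independent vectors $u_1,\dots,u_4$ among them, and let $\Lambda$ be the lattice of all integer points in their real span. It has rank four, and it is generated by its non-zero elements of the form

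$$(\nu,c)=\sum_{r=1}^4\lambda_ru_r,\qquad 0\le\lambda_r\le1.$$

For such an element, $c=\sum_r\lambda_r$ belongs to $\{1,2,3,4\}$. Since $C_j$ is a convex cone, $\nu\in\mathbb N^4\cap C_j$. The point $\nu/c$ lies in the convex hull of the $\nu_\alpha$, so $\nu\notin B_0$. Hence the coordinates $n_0$ and $m$ are even on every generator, and thus on all of $\Lambda$. The image of $\Lambda$ in $(\mathbb Z/2)^5$ therefore has at most $8$ elements.

On the other hand, $\Lambda$ contains every integer point of its span, so $\Lambda\cap2\mathbb Z^5=2\Lambda$. The image is then isomorphic to $\Lambda/2\Lambda$, which has $16$ elements. This contradiction proves the claim.

Now apply the linear map $(n,m,c)\mapsto(e_j(n),m,c)$ to $W$. The two tests in the hypothesis give vectors with the same image. These vectors differ, because the sets $A_\alpha$ are disjoint. So the image of $W$ has dimension at most two. It contains all the vectors $(e_j(n_\alpha),m_\alpha,1)$ with $j\in J_\alpha$, which gives collinearity. ∎

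**Lemma 4.** *If there are points $\nu_\alpha\in A_\alpha$, $\alpha=1,\dots,k$, whose convex hull misses $B$, then the reciprocal system has a solution.*

*Proof.* Consider the register $i$ of an unknown. Since $0\le e_i\le m$ on $C_i$, both of its tests with $m=0$ give the point $(0,0)$. Its third test gives a point $(\Delta,2\Delta h_i)$ with $h_i$ a positive integer, which we take as the value of the unknown. By Lemma 3,

$$m_\alpha=2h_i\,e_i(n_\alpha)\qquad\text{whenever } i\in J_\alpha.\tag{3}$$

The equations (U) and (C) follow at once from (3) and their tests.

For the test $\alpha$ of an equation (R), the identity $e_l=e_i+e_j$ and (3) give

$$\frac{m_\alpha}{2h_l}=\frac{m_\alpha}{2h_i}+\frac{m_\alpha}{2h_j}.$$

Since $m_\alpha>0$, the equation holds.

For an equation $E$ of form (S), relation (3) shows that register $E$ sees the four points

$$(0,4\Delta h_i),\qquad(0,4\Delta h_{i'}),\qquad(\Delta,2\Delta h_l),\qquad(2\Delta,4\Delta h_j).$$

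The first two coincide by the equations (C). By Lemma 3 all four are collinear, so the third is the midpoint of the first and the last. Hence $h_l=h_i+h_j$. ∎

For the converse we store each line modulo its own prime. The last coefficient of the hyperplane will be so large that $m$ stays small, and inside $C_j$ the congruence then becomes an equality.

**Lemma 5.** *If the reciprocal system has a proper solution, then there are positive integers $x_0,x_1,x_2,y,z$ such that the hyperplane $x\cdot n+ym=z$, with $x=(x_0,x_1,x_2)$, meets every $A_\alpha$ and misses $B$.*

*Proof.* **Step 1: the lines.** Assign to each register $j$ a line $m=\sigma_je_j+\tau_j$ as follows:

$$\sigma_i=2h_i,\quad \tau_i=0\quad\text{for an unknown }h_i,$$

$$\sigma_E=2(h_j-h_i),\quad \tau_E=4\Delta h_i\quad\text{for an equation }E\text{ of form (S)}.$$

All $\sigma_j$ and $\tau_j$ are even. All $\sigma_j$ are non-zero, because the solution is proper.

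For each test $\alpha$ there are $n^*_\alpha\in\mathbb Z^3$ and $m_\alpha\in\mathbb N$ that satisfy its condition and

$$0\le e_j(n_\alpha^*)\le m_\alpha,\qquad m_\alpha=\sigma_je_j(n^*_\alpha)+\tau_j\qquad(j\in J_\alpha).\tag{4}$$

Indeed, by (1) any two forms can be given prescribed values in $\Delta\mathbb Z$, and the following choices work.

- For a test with $m=0$, take $n^*_\alpha=0$.
- For the third test of $h_i$, and for (U) and (C), take $m_\alpha=2\Delta h_i$.
- For (R), take $e_i=\Delta h_j$, $e_j=\Delta h_i$ and $m_\alpha=2\Delta h_ih_j$. Then $2h_le_l=2\Delta h_l(h_i+h_j)=m_\alpha$.
- For the four tests of (S), take $m_\alpha=4\Delta h_i,\ 4\Delta h_i,\ 2\Delta h_l,\ 4\Delta h_j$, in the order of the table.

Let $N=1+\max_\alpha m_\alpha$. Choose distinct odd primes $g_j$, one for each register, with

$$g_j>\max\Big\{k,\ \max_\alpha|\sigma_je_j(P_\alpha)|,\ 4(N+1)(1+|\sigma_j|)+4\tau_j\Big\}.\tag{5}$$

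**Step 2: the vector $x$.** We require

$$x\cdot n\equiv-\sigma_je_j(n)\pmod{g_j}\qquad\text{for all }j\text{ and all }n\in\mathbb Z^3.\tag{6}$$

This prescribes each coordinate of $x$ modulo each $g_j$. Choose $x_2$, and then $x_1>x_2\max_\alpha b_\alpha$, as positive multiples of $k!$ in the prescribed classes. Both are even, and the numbers $w_\alpha=a_\alpha x_1+b_\alpha x_2$ are pairwise distinct.

Put $M_\alpha=x\cdot P_\alpha=x_0+w_\alpha$. By the Chinese remainder theorem, choose $x_0>0$ subject to the following conditions.

- Modulo $g_j^2$, it lifts the prescribed class modulo $g_j$, and no $M_\alpha$ is divisible by $g_j^2$. There are $g_j>k$ lifts, and at most $k$ are excluded.
- Modulo each prime $\ell\le k$, it is $1$. Then $\ell$ divides no $M_\alpha$.
- Modulo each prime $\ell>k$ that divides some $w_\alpha-w_\beta$ with $\alpha\ne\beta$ and is not one of the $g_j$, it avoids the at most $k$ classes $-w_1,\dots,-w_k$.

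In particular, $x_0$ and all $M_\alpha$ are odd. For $\alpha\ne\beta$, a common prime factor of $M_\alpha$ and $M_\beta$ divides $w_\alpha-w_\beta$. It must therefore be some $g_j$, and it occurs only to the first power. By (5), (6) and Lemma 2, $g_j$ divides $M_\alpha$ iff $j\in J_\alpha$. Thus

$$\gcd(M_\alpha,M_\beta)=\prod_{j\in J_\alpha\cap J_\beta}g_j\qquad(\alpha\neq\beta).\tag{7}$$

**Step 3: the numbers $y$ and $z$.** Let $y\geq2\prod_\alpha M_\alpha$ be even and congruent to $1$ modulo every $g_j$. Such $y$ can be taken arbitrarily large. Consider the congruences

$$z\equiv0\pmod2,\qquad z\equiv x\cdot n^*_\alpha+ym_\alpha\pmod{M_\alpha}\quad(\alpha=1,\dots,k).$$

For $j\in J_\alpha$, the number $x\cdot n^*_\alpha+ym_\alpha$ is congruent to $\tau_j$ modulo $g_j$, by (4) and (6). By (7), the congruences are pairwise compatible, so they have a common solution. Choose one with

$$Ny\le z<(N+1)y.$$

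Every register lies in some scope, so $z\equiv\tau_j\pmod{g_j}$ for all $j$.

**Step 4: the hyperplane meets $A_\alpha$.** Put

$$\lambda_\alpha=\frac{z-ym_\alpha-x\cdot n^*_\alpha}{M_\alpha}\in\mathbb Z,\qquad n_\alpha=n^*_\alpha+\lambda_\alpha P_\alpha .$$

Then $(n_\alpha,m_\alpha)$ lies on the hyperplane. For $j\in J_\alpha$ we have $e_j(n_\alpha)=e_j(n_\alpha^*)$, so (4) and the condition of the test still hold.

Since $z-ym_\alpha\ge y$, the integer $\lambda_\alpha$ tends to infinity with $y$. All coordinates of $n_\alpha$ then tend to infinity, while the left side of (2) does not depend on $\lambda_\alpha$. So for $y$ large enough, $(n_\alpha,m_\alpha)\in A_\alpha$ for all $\alpha$.

**Step 5: the hyperplane misses $B$.** Suppose that $(n,m)\in\mathbb N^4\cap C_j$ and

$$x\cdot n+ym=cz\qquad\text{with }c\in\{1,2,3,4\}.$$

We must show that $n_0$ and $m$ are even. For $n_0$, this holds because $x_0$ is odd and $x_1,x_2,y,z$ are even. Reducing modulo $g_j$ gives

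$$m-\sigma_je_j(n)-c\tau_j\equiv0\pmod{g_j}.$$

We have $0\le e_j(n)\le m\le cz/y<4(N+1)$. By (5), the left side of the congruence has absolute value less than $g_j$, so it is zero. Hence $m=\sigma_je_j(n)+c\tau_j$ is even. ∎

**Theorem 1 (Hyperplanes in Dimension Four).** *From a Diophantine equation $D$ one can compute semilinear sets $A_1,\dots,A_k,B\subseteq\mathbb N^4$ with the following properties.*

1. *If $D$ has no solution, then for all $\nu_1\in A_1,\dots,\nu_k\in A_k$, the convex hull of $\nu_1,\dots,\nu_k$ meets $B$.*
2. *If $D$ has a solution, then for some $v\in\mathbb Q_{>0}^4$, the hyperplane $v\cdot\nu=1$ meets every $A_\alpha$ and misses $B$.*

*Proof.* Apply Lemma 1, and multiply the sets $A_\alpha$ and $B$ of Definition 6 by $12$. They become Presburger definable subsets of $\mathbb N^4$, so they are effectively semilinear. Item 1 follows from Lemma 4. Item 2 follows from Lemma 5 with $v=(x_0,x_1,x_2,y)/(12z)$. ∎

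## 4 Comparing Weighted Branching Simulation Distances for Parametric WKSs

We now turn semilinear sets into systems. Fix four parameters, and identify valuations with vectors in $\mathbb Q_{\ge0}^4$. For $A\subseteq\mathbb N^4$ let

$$\delta_v(A)=\min_{\nu\in A}|v\cdot\nu-1|,\qquad\delta_v(\emptyset)=\infty.$$

The minimum exists because $v$ is rational.

For semilinear $A$ we build a graph $G(A)$ with an entry and an exit. Its edges have weight $0$ or a parameter, and the parameter multiplicities of its entry-to-exit paths form exactly $A$. It has one branch for each linear set $\beta+\mathbb N\pi_1+\dots+\mathbb N\pi_r$, where we may assume $\pi_i\ne0$. The branch is a path with multiplicities $\beta$, followed by $r$ states, of which the $i$th carries a cycle with multiplicities $\pi_i$. The pieces are joined to each other, and to the entry and exit, by edges of weight $0$.

The simulated system is the single transition

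$$s\to_3s',\qquad\mathcal L(s)=\{\mathtt a\},\quad\mathcal L(s')=\{\mathtt b\}.\tag{8}$$

One transition can test many sets, because each intermediate state of a match must itself simulate $s$.

**Definition 7 (Chain).** For semilinear sets $A_1,\dots,A_k$, the PWKS $\mathcal K(A_1,\dots,A_k)$ consists of disjoint copies of the graphs $G(A_i)$ and further states $t_1,\dots,t_{k+1},q,f$. The state $f$ is labelled $\{\mathtt b\}$, and all others are labelled $\{\mathtt a\}$. The additional transitions are:

- $t_i\to_2\mathrm{entry}(G(A_i))$ and $\mathrm{exit}(G(A_i))\to_0t_{i+1}$, for $i\le k$;
- $t_i\to_2f$ and $t_i\to_3q$, for $i\le k$;
- $t_i\to_0f$, for $i\le k+1$;
- $r\to_3f$, for $r=q$, for $r=t_{k+1}$, and for every state $r$ of every $G(A_i)$.

**Lemma 6.** *For all $j\ge0$, all $1\le i\le k+1$ and all valuations $v$,*

$$d^{j+1}(s,t_i)(v)=\tfrac13\min\Big\{1,\ \max\{\delta_v(A_l)\mid i\le l\le k,\ l<i+j\}\Big\}.$$

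*On all other pairs, $d^{j+1}=d^1$. In particular, $d_{\min}=d^{k+1}$.*

*Proof.* From the first iterate on, pairs with different labels have value $\infty$. The pair $(s',f)$ always has value $0$. So does $(s,r)$ for every state $r$ with a transition $r\to_3f$. This covers all pairs except $(s,t_i)$ with $i\le k$. For these, the transition $t_i\to_3q$ gives $d^1(s,t_i)=0$.

Let $j\ge1$. In computing $d^{j+1}(s,t_i)$, only sequences ending in $f$ have finite cost. The transition $t_i\to_2f$ costs $\frac13$. A sequence that crosses $G(A_i)$ with multiplicities $\nu\in A_i$ and ends with $t_{i+1}\to_0f$ has weight $2+v\cdot\nu$, so it costs

$$\max\big\{\tfrac13|v\cdot\nu-1|,\ d^j(s,t_{i+1})(v)\big\}.$$

Every other sequence from $t_i$ to $f$ has weight $0$ or weight at least $4$, and so costs at least $\frac13$. Thus

$$d^{j+1}(s,t_i)(v)=\min\Big\{\tfrac13,\ \max\big\{\tfrac13\delta_v(A_i),\ d^j(s,t_{i+1})(v)\big\}\Big\}.$$

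The formula follows by induction on $j$. It gives $d^{k+2}=d^{k+1}$. Since $\mathcal F$ is monotone, a fixed point reached from $d^0$ is the least one. ∎

We can now prove the main result.

**Theorem 2 (Undecidability).** *Let the simulated system be (8). From a Diophantine equation $D$ one can compute a PWKS with four parameters and two of its states $t,t'$ such that:*

1. *if $D$ has no solution, then $d_{\min}(s,t)(v)=d_{\min}(s,t')(v)$ for every valuation $v$;*
2. *if $D$ has a solution, then $d_{\min}(s,t)(v)=0<d_{\min}(s,t')(v)$ for some strictly positive valuation $v$.*

*Every cycle of this PWKS contains a parameter, and no state lies on two simple cycles.*

*Consequently, for PWKSs with four parameters and no non-Zeno assumption, each of the following questions is co-r.e.-complete:*

- *Is $d_{\min}(s,t)=d_{\min}(s,t')$?*
- *Is $d_{\min}(s,t')\le d_{\min}(s,t)$ under all valuations?*
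- *Is $V(s,t)=V(s,t')$?*
- *Is $V(s,t)\subseteq V(s,t')$?*

*Proof.* Take the sets of Theorem 1. Form the disjoint union of $\mathcal K(A_1,\dots,A_k)$ and $\mathcal K(A_1,\dots,A_k,B)$, and let $t$ and $t'$ be the states $t_1$ of the two chains. Write $\theta=\max_\alpha\delta_v(A_\alpha)$. Lemma 6 gives

$$d_{\min}(s,t)(v)=\tfrac13\min\{1,\theta\},\qquad d_{\min}(s,t')(v)=\tfrac13\min\{1,\max\{\theta,\delta_v(B)\}\}.$$

Suppose that $D$ has no solution. If $\theta\ge1$, both distances are $\frac13$. Otherwise the convex set

$$\{\nu\in\mathbb R^4: |v\cdot\nu-1|\le\theta\}$$

meets every $A_\alpha$. By Theorem 1 it also meets $B$. So $\delta_v(B)\le\theta$, and the distances agree.

If $D$ has a solution, the valuation from Theorem 1 gives $\theta=0<\delta_v(B)$. This proves items 1 and 2. The claim about cycles holds because all cycles lie inside the graphs $G(\cdot)$.

Items 1 and 2 show that the four questions are co-r.e.-hard. They are co-r.e. because the valuations can be enumerated and the distance can be computed at each of them. ∎

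The distinguishing valuation is strictly positive, so the problems stay undecidable if only such valuations are admitted. In that case no instance of the constructed system has a cycle of weight $0$. The uniform lower bound on cycle weights assumed in [6] therefore cannot be weakened to positivity under each admitted valuation.

**Corollary 1.** *For PWKSs with four parameters and unrestricted cycles, no algorithm computes a description of $d_{\min}(s,t)$, or of $V(s,t)$, in a formalism where equality of the described objects is decidable.*

*Proof.* Such an algorithm would decide one of the questions in Theorem 2. ∎

The authors of [6] pass to a syntactic order because testing for a semantic fixed point quantifies over all valuations, which they regard as impractical. Without their assumption the test is undecidable, even when the next iterate is known to be the fixed point.

**Corollary 2.** *Let the simulated system be (8). Given a PWKS with four parameters and unrestricted cycles, and given $j$ with the promise that $d^{j+1}=d_{\min}$, it is undecidable whether $\mathcal F(d^j)=d^j$.*

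*Proof.* Use the system of Theorem 2 and $j=k+1$. By Lemma 6, $d^{k+2}=d_{\min}$. Moreover, $d^{k+1}$ agrees with $d_{\min}$ on all pairs except possibly $(s,t')$, where it equals $d_{\min}(s,t)$. So $d^{k+1}$ is a fixed point iff $D$ has no solution. ∎

Finally we show that one parameter does not suffice for Theorem 2. This parallels the one-parameter result for opacity in [1].

**Theorem 3 (One Parameter).** *Let $s$ be a state of a WKS with positive weights, and let $t,t'$ be states of a PWKS with one parameter and arbitrary cycles. Then the four questions of Theorem 2 are decidable.*

*Proof.* Identify a valuation with its value $p$. It suffices to decide whether there are rationals $p,\varepsilon\ge0$ such that $s\le_\varepsilon t[p]$ holds and $s\le_\varepsilon t'[p]$ fails, and to decide the same with $\varepsilon=0$. The case $p=0$ is non-parametric, so assume $p>0$.

There are finitely many candidate relations in Definition 2. The condition is therefore a computable Boolean combination of statements of the following form: some sequence from a given state, with intermediate states in a given set and last state in another given set, has weight in $[w(1-\varepsilon),w(1+\varepsilon)]$.

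Write the weight of such a sequence as $b+np$, where $b$ is the sum of its constant weights. Let $W>0$ bound the constant weights, and put $K=w+(|S_{\mathcal P}|+1)W$. If $b>K$, then the intermediate states contain a cycle of length at most $|S_{\mathcal P}|$. Deleting it introduces no new state, does not increase the weight, and leaves the weight at least $w$. By repeating this we may assume $b\le K$.

This leaves finitely many values of $b$. For each of them, the possible values of $n$ form a computable ultimately periodic set $U_b$, since a finite automaton can keep track of $b$ [4]. Substituting $T=1/p$ and $H=\varepsilon/p$, the statement becomes

$$\bigvee_b\ \exists n\in U_b.\ \ |(b-w)T+n|\le wH.$$

This is a formula over $(\mathbb R,+,<,1,\mathbb Z)$. Hence we can decide whether the whole condition has a real solution with $T>0$ and $H\ge0$, or with $T>0$ and $H=0$.

In a bounded box only finitely many $n$ are relevant, so there the solution set is a finite Boolean combination of rational half-planes. If it is non-empty, it contains a rational point. ∎

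## 5 Conclusion and Future Work

Under the strongly cost non-Zeno assumption, the expressions of [6] make parametric distances comparable for any number of parameters. We have shown that without the assumption, comparison is undecidable for four parameters and a specification with one transition. The same holds for comparing the sets of valuations that give exact simulation, and for recognizing the fixed point of the semantic iteration. With one parameter, both the distances and the sets of valuations can be compared for arbitrary cycles.

The cases of two and three parameters remain open. Our construction uses three coordinates to draw the registers as lines in a projective plane, and a fourth to bound the values read from them, so a smaller number seems to need a different encoding. The lower bound concerns the comparison of two systems and does not address the search for one good valuation of a single system. It would also be interesting to determine the complexity of comparison under the non-Zeno assumption.
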